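# What the Tableaux for Non-normal Modal Description Logics Decide, and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tableau algorithms of Dalmonte, Mazzullo and Ozaki for ALC with the modalities of **E**, **M**, **C** and **N** are stated to decide satisfiability on varying domains in exponentially many steps. Constant domains are left open. We show that all four algorithms are incomplete on varying domains. Once every label is required to carry a variable, they are instead sound and complete on constant domains. Their longest runs are doubly exponential for **E**, **M** and **N**, and triply exponential for **C**. Giving priority to non-generating rules removes exactly one exponential. Constant domain models can be taken finite for **E**, **M** and **N**, but not for **C**. For **C**, no set of finitely valid axiom schemata with boundedly many concept placeholders closes the gap.

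## 1. Introduction

Modal description logics express what agents know, bring about, or ought to do about a domain of objects. Neighbourhood semantics allows them to do so without assuming that modalities are monotone, agglomerate, or apply to all tautologies. One must still choose whether all worlds have the same objects (*constant domains*) or not (*varying domains*).

On constant domains, NExpTime upper bounds for the combinations of ALC with **E** and **M** have been obtained by translation into relational semantics [2, 3]. Seylan and Erdur [4] give a tableau for monotone operators. For first-order languages, Arló-Costa and Pacuit [5] prove constant domain completeness theorems and relate the Barcan formula to closure under infinite intersections.

Dalmonte, Mazzullo and Ozaki [1] propose uniform tableaux for **E**, **M**, **C** and **N** on varying domains. Their first open problem is to adapt these to constant domains, for which they suggest quasimodels and marked variables. A later paper with Troquard [2] extends the varying domain framework to 39 logics and gives priority to non-generating rules. With modalised concepts on constant domains, it treats **E** and **M**.

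We determine the scope and cost of the four calculi of [1]. A two-world example refutes their completeness theorem [1, Theorem 3]. The same calculi, with a convention that keeps labels inhabited, turn out to solve the open constant domain problem (Section 3). We then prove lower bounds on the length of runs that match our upper bounds and refute [1, Theorem 1] (Section 4). The NExpTime bound of [1] survives, by way of a translation and a more careful strategy. Finally, we show that finite models cannot be obtained for **C**, even with the Barcan formula or any other finite stock of finitely valid schemata (Section 5).

## 2. Preliminaries

**Syntax.** Concepts and formulas are given by

C ::= A | ¬C | C ⊓ C | ∃r.C | □ᵢC,  φ ::= C ⊑ C | ¬φ | φ ∧ φ | □ᵢφ.

Here i ranges over a finite set containing 1, and □ stands for □₁. The operators ⊔, ∨, ∀r and ◇ᵢ are the usual duals. For a reserved name A, put ⊤ = ¬A ⊔ A, ⊥ = A ⊓ ¬A and true = (⊤ ⊑ ⊤).

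**Semantics.** A *model* has a non-empty set W of worlds. Each w ∈ W has families Nᵢ(w) ⊆ 2^W and an ALC interpretation with non-empty domain Δ_w. The model has *constant domain* if all Δ_w coincide; on *varying domains* there is no restriction. It is *finite* if W and all Δ_w are finite.

Write ⟦C(d)⟧ for the set of worlds w at which d ∈ Δ_w and d belongs to C. Write ⟦ψ⟧ for the set of worlds satisfying ψ. An element d ∈ Δ_w belongs to □ᵢC at w iff ⟦C(d)⟧ ∈ Nᵢ(w), and □ᵢψ holds at w iff ⟦ψ⟧ ∈ Nᵢ(w). The other operators are evaluated within w.

Every model is an **E**-model. It is an **M**-model if every Nᵢ(w) is closed under supersets, a **C**-model if every Nᵢ(w) is closed under binary intersections, and an **N**-model if every Nᵢ(w) contains W. Throughout, **L** ∈ {**E**, **M**, **C**, **N**}.

**Tableaux.** We recall the calculus of [1]. The input φ is in negation normal form, with inclusions of the form ⊤ ⊑ C. We write ∼ for negation followed by normalisation. The *size* s of φ is the number of its distinct subformulas, subconcepts, their ∼-negations and role names. This is |Fg(φ)| in [1].

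Variables are x₀ < x₁ < ⋯. An *expression* is a formula or has the form C(x). Applying □ᵢ, ◇ᵢ or ∼ to C(x) means applying it to C. A *completion set* assigns expressions and role atoms r(x,y) to finitely many *labels*. A label in which x occurs also contains ⊤(x).

The *concept set* of x in a label consists of the concepts C with C(x) in that label. The variable x is *blocked* by y if y < x and the concept set of y includes that of x. The *fresh* variable of a label is the least one above all those occurring in it.

The following rules act within one label.

- R∧ and R⊓ add both conjuncts, unless both are present.
- R∨ and R⊔ add one disjunct, unless one is present.
- R∀ adds a missing C(y), given ∀r.C(x) and r(x,y).
- R= adds a missing C(x), given ⊤ ⊑ C and an occurring variable x.
- R≠ adds ∼C(y) for the fresh y, given ¬(⊤ ⊑ C), unless some ∼C(z) is present.
- R∃ adds r(x,y) and C(y) for the fresh y, given ∃r.C(x), unless x is blocked or already has such a successor.

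The modal rule R_L has premises □ᵢγ₁, …, □ᵢγₖ, ◇ᵢδ in one label. It creates a new label containing one of the sets

(0) {γ₁, …, γₖ, δ},  (j) {∼γⱼ, ∼δ} for 1 ≤ j ≤ l,

provided that no existing label includes any of these sets. The *admissible* pairs (k,l) are:

- (1,1) for **E**;
- (1,0) for **M**;
- all (k,k) with k ≥ 1 for **C**;
- (1,1) and (0,0) for **N**.

A *run* starts with a single label 0 containing φ and ⊤(x₀). A *clash* is an expression together with its negation in one label. A completion set is *complete* if no rule applies. A run is *accepting* if it ends in a complete, clash-free set.

We add one convention: **a label created without a variable receives ⊤(x₀)**. Without it, the unsatisfiable formula □true ∧ ◇(⊤ ⊑ ⊥) would be accepted, because R= could not act on the new label.

A run is *prioritised* if R∃, R≠ and R_L are used only when no other rule applies. For **C**, call γ *discharged for δ* if some label contains ∼γ and ∼δ. A prioritised run is *greedy* if each application of R_C to ◇ᵢδ takes as premises all □ᵢγ in that label with γ not discharged for δ. If some instance of R_C is applicable, then so is this largest one. Greedy runs therefore cannot get stuck before reaching a complete set.

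## 3. Tableaux on Varying and Constant Domains

We begin with the counterexample, and then prove termination, soundness and completeness for constant domains.

**Theorem 1 (Incompleteness).** *For every **L**, the formula ¬(⊤ ⊑ □⊤) ∧ ¬(⊤ ⊑ ◇⊥) has a varying domain **L**-model but no accepting run.*

*Proof.* Let W = {w,v}, Δ_w = {d,e} and Δ_v = {d}, and let every neighbourhood family be {W}. This is an **L**-model for all four **L**. We have ⟦⊤(d)⟧ = W and ⟦⊤(e)⟧ = {w}. So d belongs to □⊤ at w and e does not, and the formula holds at w.

In a complete set, label 0 contains ◇⊥(x) and □⊤(y) for some x and y. Since R_L does not apply to these premises, some label contains ⊥(x) or ⊥(y). Since R⊓ does not apply, that label has a clash. ∎

This argument does not use our added convention. The proof of [1, Claim 3.1] treats ⟦∼C(d)⟧ as the complement of ⟦C(d)⟧, which fails when d is absent from some world.

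Put exp₁(t) = 2^t and expₕ₊₁(t) = 2^(expₕ(t)). Define the *height* h by the following table.

| | **E**, **M**, **N** | **C** |
|---|---|---|
| prioritised runs | 1 | 2 |
| arbitrary runs | 2 | 3 |

**Theorem 2 (Termination).** *A run on an input of size s has at most expₕ(O(s)) steps. A greedy run for **C** has at most 2^(O(s²)) steps.*

*Proof.* It suffices to bound finite runs. Regard a label created by R_L as a child of the label holding the premises. The maximal modal depth in a child is smaller than in its parent, and no rule increases it within a label. So the tree of labels has depth at most s.

**Claim 2.1.** *All variables of the run have index below some V, where V = exp₂(O(s)) in general and V = exp₁(O(s)) for prioritised runs.*

*Proof of Claim.* Let the *span* of a label be one plus its largest variable index. A label starts with span at most that of its parent. Each use of R≠ or R∃ raises the span by one. Within a label, R≠ is used at most s times, and R∃ at most s times per variable.

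Fix a label with initial span v₀. List the distinct concept sets Γ₁, …, Γₚ held by premise variables at the moments when R∃ is applied, in order of first use. Thus p ≤ 2^s. Let vⱼ be the span just before the first use of Γⱼ, and let vₚ₊₁ be the final span.

If Γⱼ is first used on x, then x afterwards blocks every larger variable whose concept set is Γⱼ. So all uses of Γ₁, …, Γⱼ concern variables of index below vⱼ. Hence

v₁ ≤ v₀ + s and vⱼ₊₁ ≤ v₀ + s + s·vⱼ.

It follows that vₚ₊₁ ≤ v₀(s+1)^(2^s+1). Iterating along the tree of labels gives the first bound.

In a prioritised run, when R∃ is applied, the formulas of the label and the concept sets of its existing variables are final. Indeed, they are closed under the non-generating rules, and every later role atom leads to a new variable. Distinct variables to which R∃ is applied therefore have distinct concept sets, as otherwise the larger would be blocked. So the span grows by at most s + s·2^s per label, which gives the second bound. ∎

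There are thus at most b = s(V+1) expressions, and each label holds at most b + sV² expressions and role atoms. Every step adds one of these to some label. Each pair ({γ₁, …, γₖ}, δ) is used by R_L at most once in the whole run. Hence at most b(b+1) labels are created for **L** ≠ **C**, and at most b·2^b for **C**. This proves the four bounds expₕ(O(s)).

In a greedy run, fix a label and an expression ◇ᵢδ in it. An application choosing a branch j ≥ 1 discharges a new expression, which can happen at most b times. Each application choosing branch 0 has a premise that was absent from the label at the previous such application. This too can happen at most b times. So every label has at most 2b² children, and there are 2^(O(s²)) labels. ∎

The obstacle to constant domains identified in [1] is that a variable introduced in one label has no counterpart in another. We avoid it by taking as worlds all ways of mapping one fixed domain onto the variables of a label. Copies of worlds are also used in [4, 7], and the definition of neighbourhoods by lower and upper bounds comes from [6], as in [1].

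**Theorem 3 (Soundness).** *If φ has an accepting run for **L**, then it has a constant domain **L**-model. For **L** ≠ **C**, the model can be taken finite.*

*Proof.* Take a complete, clash-free set, and let Vₙ ≠ ∅ be the set of variables of label n. For **L** = **C**, let Δ = ℕ. Otherwise, let Δ be a finite set with |Δ| ≥ |Vₙ| + 2 for all n. Put

W = {(n,f) : n is a label and f: Δ → Vₙ is surjective}.

A *ground expression* is a formula or has the form C(d) with d ∈ Δ. The world (n,f) *asserts* it if replacing d by f(d) gives an expression in n. Let ⌊γ⌋ be the set of worlds asserting γ.

At (n,f), interpret a concept name B by the elements d for which B(d) is asserted. Put (d,e) in r iff n contains r(z,f(e)) for some z that equals or blocks f(d).

Put α in Nᵢ(w) iff there are an admissible (k,l) and ground expressions □ᵢγ₁, …, □ᵢγₖ asserted by w such that

⌊γ₁⌋ ∩ ⋯ ∩ ⌊γₖ⌋ ⊆ α and α ∩ ⌊∼γⱼ⌋ = ∅ for 1 ≤ j ≤ l. (∗)

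The empty intersection is W. This is an **L**-model: use l = 0 for **M**, concatenate witnessing lists for **C**, and use k = 0 for **N**.

**Claim 3.1.** *Every ground expression γ satisfies ⌊γ⌋ ⊆ ⟦γ⟧.*

*Proof of Claim.* We treat concepts first and then formulas. In each case we use induction on the number of operators other than negation, with inclusions counted as atoms. This number is preserved by ∼. Let w = (n,f) assert γ. Literals and Boolean operators are immediate, since the set is clash-free and complete.

*Case ∃r.C(d).* Let z be the least variable whose concept set includes that of f(d). Then z is unblocked, and it equals or blocks f(d). So n contains r(z,y) and C(y) for some y. Any e with f(e) = y is a witness.

*Case ∀r.C(d).* If (d,e) is in r, then n contains r(z,f(e)) and ∀r.C(z) for some z. Hence it contains C(f(e)).

*Inclusions.* For ⊤ ⊑ C, use R=. For ¬(⊤ ⊑ C), use R≠ and the surjectivity of f.

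*Case □ᵢδ.* By induction for δ and ∼δ, the set ⟦δ⟧ satisfies (∗) with k = 1 and γ₁ = δ.

*Case ◇ᵢδ.* Suppose that α = ⟦∼δ⟧ is in Nᵢ(w), witnessed by γ₁, …, γₖ. Replacing elements by their f-images, and deleting repetitions, gives premises of R_L in n. So some label o contains the images of γ₁, …, γₖ, δ, or those of ∼γⱼ, ∼δ for some 1 ≤ j ≤ l.

Let D be the set of elements mentioned in these ground expressions. Then f(D) ⊆ Vₒ. The set D is finite, and |D| ≤ 2 if **L** ≠ **C**. So the restriction of f to D extends to a surjection g: Δ → Vₒ, and the world v = (o,g) asserts these same ground expressions.

In the first case, v ∈ α by (∗), although δ holds at v by induction. In the second case, v ∈ α by induction and v ∈ ⌊∼γⱼ⌋, against (∗). Hence α ∉ Nᵢ(w). ∎

Every world (0,f) asserts φ, and therefore satisfies it. ∎

For the converse, the argument of [1] is valid once the domain is constant.

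**Theorem 4 (Completeness).** *Suppose that φ has a constant domain **L**-model. Whichever applicable rule instance is selected at each step, branches can be chosen so that the run is accepting.*

*Proof.* We maintain, for each label, a world and an assignment of its variables that make its contents true. For label 0, take a world satisfying φ and any element. The non-modal rules preserve this property if we choose true disjuncts and actual witnesses.

For R_L, evaluate the premises at the world w of their label, under its assignment. Let α = ⟦γ₁⟧ ∩ ⋯ ∩ ⟦γₖ⟧ and β = ⟦∼δ⟧. Then α ∈ Nᵢ(w) by admissibility, while β ∉ Nᵢ(w).

If there is v ∈ α ∖ β, choose branch 0. Otherwise α is a proper subset of β, so **L** ≠ **M** and l = k ≥ 1. Take j and v ∈ β ∖ ⟦γⱼ⟧, and choose branch j. As the domain is constant, ∼ complements truth sets. So the new label is true at v under the inherited assignment, or under any assignment if it inherits no variable.

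No clash can arise, and the run ends by Theorem 2. ∎

We call the choices in this proof *guided* by the model. We can now also recover varying domains, by adapting the standard relativisation to an existence concept [7].

**Corollary 5.** *The calculus for **L** accepts exactly the formulas with a constant domain **L**-model. After a polynomial-time translation of the input, it decides satisfiability on varying domains. Both problems are in NExpTime.*

*Proof.* The first statement follows from Theorems 3 and 4. Prioritised runs, greedy in the case of **C**, give NExpTime by Theorem 2.

For the translation, let X be a new concept name and put void = (X ⊑ ⊥). A *default world* has one element, interprets all names and roles as empty, and has every set as a neighbourhood. Truth there is independent of the rest of the model and computable in polynomial time. On the primitive syntax, define

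- B° = X ⊓ B for concept names B;
- (¬C)° = X ⊓ ¬C° and (C ⊓ D)° = C° ⊓ D°;
- (∃r.C)° = X ⊓ ∃r.C° and (□ᵢC)° = X ⊓ □ᵢC°;
- (C ⊑ D)° = (C° ⊑ D°) if C ⊑ D holds in a default world, and (C° ⊑ D°) ∧ ¬void otherwise;
- (¬ψ)° = ¬ψ°, (ψ ∧ χ)° = ψ° ∧ χ° and (□ᵢψ)° = void ∨ □ᵢψ°.

From a varying domain model, obtain one with constant domain Δ = ⋃Δ_w by interpreting X at w as Δ_w. Conversely, given a model with constant domain Δ, restrict each world to X. Where X is empty, use instead a default world on an element outside Δ. Both constructions preserve **L**-models.

In both directions, induction gives ⟦C(d)⟧ = ⟦C°(d)⟧ for all d ∈ Δ, and then ⟦ψ⟧ = ⟦ψ°⟧. Here the left sides refer to the varying domain model. Thus φ is satisfiable on varying domains iff φ° is satisfiable on constant domains. ∎

## 4. Lower Bounds on the Length of Runs

We show that the four bounds expₕ(O(s)) are optimal up to the constant in the top exponent. There are two independent causes. One is the order of rule applications under blocking, a familiar concern in description logic (see [8]). The other is specific to R_C, which ranges over sets of variables.

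We use a standard binary counter. Put D₁ = ⊤, Dⱼ₊₁ = Dⱼ ⊓ Bⱼ and Tⱼ = (Bⱼ ⊓ ∼Dⱼ) ⊔ (¬Bⱼ ⊓ Dⱼ). Let Kₘ be the conjunction of ∃r.P, ∃r.¬P and, for 1 ≤ j ≤ m,

(Bⱼ ⊔ ¬Bⱼ) ⊓ (∼Tⱼ ⊔ ∀r.Bⱼ) ⊓ (Tⱼ ⊔ ∀r.¬Bⱼ).

Read B₁, …, Bₘ as the bits of a *value*. Then Kₘ says that r-successors exist and have the next value modulo 2^m. Let

χₘ = (⊤ ⊑ Kₘ ⊓ □Q) ∧ ◇true.

This formula has size Θ(m) and modal depth one.

**Theorem 6.** *Let m ≥ 1. For each logic and kind of run in the table, χₘ has an accepting run of that kind with at least expₕ(m) steps. For **L** ≠ **C**, every accepting run on χₘ creates at least 2^m labels.*

*Proof.* The formula holds in a model with one world w and Nᵢ(w) = {{w}}. Take two elements of each value, exactly one of them in P. Let r join each element to both elements of the next value, and let Q hold everywhere. All runs constructed below are guided by this model, with x₀ assigned value 0. By Theorem 4, they extend to accepting runs.

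**Claim 6.1.** *At the end of any accepting run, label 0 has at least 2^m variables.*

*Proof of Claim.* In the model of Theorem 3, a world (0,f) satisfies ⊤ ⊑ Kₘ, so all values occur there. The value of d is determined by f(d). ∎

Let **L** ≠ **C**. At the end of an accepting run, label 0 contains ◇true and □Q(x) for each of its variables x. No label contains ∼true, as this would produce a clash. So for each x, some label contains Q(x). Label 0 contains no such expression, and every other label contains at most one. This proves the last statement and the case h = 1.

**Claim 6.2.** *Some guided run produces at least exp₂(m) variables in label 0 without using R_L.*

*Proof of Claim.* Apply R∧, and proceed in rounds t = 0, …, 2^m − 1. At the start of round t, there are 2^t variables at r-distance t from x₀. They have value t and are larger than all other variables. Their concept sets are included in {⊤, P, ¬P}.

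Process them in *decreasing* order. For each such x, apply R= to x, and then apply R⊓ and R⊔ to x exhaustively. Its concept set now contains the m literals spelling t. A smaller variable either has a different value or is still unprocessed, so it lacks one of these literals. Hence x is not blocked.

Apply R∃ to ∃r.P(x) and ∃r.¬P(x), and leave the two new variables untouched until the next round. The last round creates exp₂(m) variables. ∎

This settles arbitrary runs for **L** ≠ **C**.

For **C**, first exhaust the non-modal rules in label 0, and let v be the resulting number of variables. Label 0 never changes afterwards. If this phase is prioritised, then v ≥ exp₁(m) by Claim 6.1. If it begins as in Claim 6.2, then v ≥ exp₂(m).

Now list the non-empty sets F of these variables in order of non-decreasing cardinality. For each F, apply R_C to ◇true and all □Q(x) with x ∈ F. Choose branch 0, and then exhaust the non-generating rules. The application is allowed because no label contains ∼true and no earlier set in the list includes F. This adds at least 2^v − 1 steps and respects the priorities, which gives both remaining bounds. ∎

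Thus the quadratic bound on labels in [1, Claim 1.2] fails for every accepting run on χₘ when m is large. Moreover, priority for non-generating rules, as adopted in [2], does not by itself give exponential termination for **C**.

## 5. Finite Models with Constant Domains

Theorem 3 uses an infinite domain for **C**. We show that this is necessary in a strong sense. In this section, all models are constant domain **C**-models.

The Barcan schema (⊤ ⊑ □X) → □(⊤ ⊑ X) holds on finite domains and can fail on infinite ones [5]. One might hope that this schema, or a few like it, accounts for the whole difference.

A *schema* is built like a formula from ⊤, role names, concept placeholders and formula placeholders. Its *instances* arise by substituting concepts and formulas for the placeholders. It is *finitely valid* if all its instances hold at all worlds of all finite models. For k ≥ 1, let

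φₖ = (⊤ ⊑ □P₁ ⊔ ⋯ ⊔ □Pₖ) ∧ □¬(⊤ ⊑ P₁ ⊔ ⋯ ⊔ Pₖ) ∧ ◇true.

**Theorem 7.** *The formula φₖ has no model with a finite domain or with finitely many worlds. It does have a model in which every instance of every finitely valid schema with fewer than k concept placeholders holds at every world.*

The bound is exact, since ¬φₖ is itself a finitely valid schema with k placeholders. The proof follows the usual plan for such results (cf. [9]): we compare two structures that few placeholders cannot distinguish.

*Proof.* Suppose that φₖ holds at w, and that the domain or W is finite. For each element d, choose one of the sets ⟦Pⱼ(d)⟧ that lies in N₁(w). Only finitely many distinct sets are chosen, so their intersection α lies in N₁(w). Every world in α satisfies ⊤ ⊑ P₁ ⊔ ⋯ ⊔ Pₖ. Intersecting α with the neighbourhood given by the second conjunct yields ∅ ∈ N₁(w). This contradicts ◇true.

For the second statement, we associate a model with a set Δ, a colouring c: Δ → {1, …, k}, and a set J of *active* colours. Its worlds are w₀ and the members of the set U of all functions u: Δ → {0,1}ᵏ. At u, the name Pⱼ holds of d iff the j-th bit of u(d) is 1. All other extensions of names and roles, including those at w₀, are empty.

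All neighbourhood families are empty except N₁(w₀). This consists of the intersections of non-empty finite collections of the sets

G_d = ⟦P_{c(d)}(d)⟧ for c(d) ∈ J, and H = {w₀} ∪ {u ∈ U : u takes the value 0ᵏ}.

We use two versions of this construction.

- The model 𝔐 has infinitely many elements of each colour, and all colours are active.
- The finite model 𝔐ⱼ has 2ᵏ elements of each colour, and all colours except j are active.

**Claim 7.1.** *The following hold in 𝔐 and in each 𝔐ⱼ.*

1. *The empty set is not in N₁(w₀).*
2. *If membership of u ∈ U in α depends only on u(d), then α ∈ N₁(w₀) iff c(d) ∈ J and α = G_d.*
3. *If membership of u ∈ U in α depends only on the range of u, then α ∈ N₁(w₀) iff α = H.*

*Proof of Claim.* Let α be the intersection of the sets G_e for e in a finite set F, and possibly of H. Fix an element d, and choose z ∉ F ∪ {d}. In 𝔐ⱼ, an element of colour j serves as z. Let u send z to 0ᵏ and every other element to 1ᵏ. Then u ∈ α, which proves (1).

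If H takes part, changing u(z) to 1ᵏ gives a world outside α. If F contains some e ≠ d, so does changing u(e) to 0ᵏ. Neither change affects u(d), which proves (2). If F contains any e, exchanging the values at e and z gives a world outside α with the same range. This proves (3). ∎

By (1) and the definition of the generating sets, φₖ holds at w₀ in 𝔐.

We next describe extensions in a way that makes sense in all these models. A *concept pattern* is a pair (β,S), where β is a Boolean function on {0,1}ᵏ and S is a set of colours. It denotes {d : β(u(d)) = 1} at u, and c⁻¹(S) at w₀.

A *formula pattern* is a pair (ℛ,t), where ℛ is a family of non-empty subsets of {0,1}ᵏ and t is a truth value. It holds at u iff the range of u is in ℛ, and it has value t at w₀. Every non-empty subset of {0,1}ᵏ occurs as a range in each of our models.

**Claim 7.2.** *The operators of the language map patterns to patterns. They do so identically in 𝔐 and 𝔐ⱼ, except when □₁ is applied to a concept pattern whose function is the j-th projection.*

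*Proof of Claim.* Boolean operators act componentwise. The operators ∃r, and □ᵢ for i ≠ 1, give the everywhere false pattern. The inclusion of (β,S) in (β′,S′) holds at u iff β ≤ β′ on the range of u, and at w₀ iff S ⊆ S′.

By Claim 7.1(2), □₁ sends (β,S) to (0,S′), where

S′ = {a ∈ J : β is the a-th projection and a ∉ S}.

By Claim 7.1(3), □₁ sends (ℛ,t) to a pattern that is false on U. It is true at w₀ iff t is true and ℛ consists of exactly the sets containing 0ᵏ. Only S′ depends on J. ∎

In particular, every concept and formula has a pattern in 𝔐. Let θ be a finitely valid schema with v < k concept placeholders, and suppose that an instance of θ fails somewhere in 𝔐. Assign to each placeholder the pattern of its substitute. Let β₁, …, βᵥ be the functions assigned to the concept placeholders.

The map (β₁, …, βᵥ): {0,1}ᵏ → {0,1}ᵛ is not injective. So some projection, say the j-th, is not a Boolean combination of β₁, …, βᵥ and constants. Evaluating θ produces only functions that are such combinations. By Claim 7.2, θ therefore receives the same pattern in 𝔐ⱼ as in 𝔐, and so it fails at some world of 𝔐ⱼ.

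Finally, realise the concept patterns in 𝔐ⱼ by new concept names. Realise each formula pattern by ⊤ ⊑ Y, where the new name Y denotes Δ at worlds satisfying the pattern and ∅ elsewhere. This gives an instance of θ that fails in a finite model, a contradiction. ∎

**Corollary 8.** *Let Σ be a set of finitely valid schemata with a common bound on the number of concept placeholders. Then some formula accepted by the calculus for **C** has a constant domain **C**-model validating Σ, but no finite one.*

*Proof.* Take φₖ with k above the bound, and apply Theorems 7 and 4. ∎

## 6. Discussion and Future Work

With inhabited labels, the calculi of [1] are calculi for constant domains, and they need neither quasimodels nor marked variables. Varying domains require a translation. Exponential termination requires control over the order of rules and, for **C**, over the choice of premises.

Our lower bounds concern these calculi, not the complexity of the satisfiability problems. Likewise, Theorem 6 invalidates the derivation of the polynomial bound on worlds in [1, Corollary 5], but it does not refute that bound, since χₘ has a one-world model.

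It would be useful to extend the analysis to the other frame conditions and the individual names of [2]. Theorem 7 also raises the question of a natural infinite family of schemata for finite constant domain **C**-models. Any such family must use unboundedly many concept placeholders.
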